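\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\Id}{{\mathrm{Id}}}
\newcommand{\ii}{{\mathrm{i}}}
\newcommand{\rk}{{\mathrm{rk}}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ad}{Ad}
\newcommand{\law}{\overset{\mbox{\rm \scriptsize law}}{=}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\begin{document}
\title[Compact groups with Montgomery's pair correlation]
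{The characteristic polynomial on compact groups with Haar measure:\\
which groups have Montgomery's pair correlation?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}[c]{0.85\linewidth}
\footnotesize
{\sc Abstract.}
Let $G$ be Haar distributed on an arbitrary closed subgroup of $U(N)$, possibly finite, disconnected or reducible. Suppose that the mean pair correlation of its eigenvalues tends to Montgomery's law as $N\to\infty$. We show that, outside an event of vanishing probability and up to a factor of degree $o(N)$, the polynomial $\det(\Id-zG)$ is then equal in law to a mixture of polynomials $\det(\Id-az^\ell U)$, where $U$ is a classical random matrix of growing size. In particular the eigenvalues, seen from a uniform angle, converge to the sine process. For irreducible primitive groups this gives the converse of a theorem of Katz and Sarnak: Montgomery's law holds if and only if the semisimple part is $SU(N)$, $SO(N)$ or $USp(N)$ for all large $N$. The pair correlations of the GOE and of the GSE are never obtained. Finite groups are excluded by an inequality for roots of unity, together with the existence of a zero of $\zeta$ on the critical line.
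\end{minipage}
\end{center}
\vspace{0.4cm}

\begin{center}
\begin{minipage}[c]{0.85\linewidth}
\footnotesize
{\sc R\'esum\'e.}
Soit $G$ de loi de Haar sur un sous-groupe ferm\'e quelconque de $U(N)$. Si la corr\'elation de paires moyenne de ses valeurs propres tend vers la loi de Montgomery, alors $\det(\Id-zG)$ a la loi d'un m\'elange de polyn\^omes $\det(\Id-az^\ell U)$, o\`u $U$ est une matrice classique de taille croissante, hors d'un \'ev\'enement de probabilit\'e $o(1)$ et \`a un facteur de degr\'e $o(N)$ pr\`es. Pour les groupes irr\'eductibles primitifs, on obtient la r\'eciproque d'un th\'eor\`eme de Katz et Sarnak.
\end{minipage}
\end{center}
\vspace{0.7cm}

Throughout, $N$ tends to infinity along some set of integers, $S(x)=\sin(\pi x)/(\pi x)$ and $\hat f(\tau)=\int f(x)e^{-2\ii\pi x\tau}dx$. We call $f$ \emph{band-limited} if $\hat f$ is smooth and compactly supported. The constant $C$ may change from line to line.

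\section{Pair correlation on a compact group, consequences}

\subsection{The general statement.}
Let $\GG=\GG_N$ be a closed subgroup of $U(N)$. We write $\GG^0$ for its identity component, $\DD$ for the derived group of $\GG^0$, and $\rk$ for the rank of $\DD$. Let $G$ be Haar distributed on $\GG$, with eigenvalues $e^{2\ii\pi\theta_1},\dots,e^{2\ii\pi\theta_N}$. Its mean pair correlation is the measure on $\RR$
\[
R_N=\frac1N\,\E\sum_{i,j=1}^N\sum_{a\in\ZZ}\delta_{N(\theta_i-\theta_j+a)}\;-\;\delta_0 .
\]
For a Schwartz function $f$, Poisson summation gives
\begin{equation}\label{poisson}
f(0)+\int f\,dR_N=\frac1{N^2}\sum_{k\in\ZZ}\hat f(k/N)\,\E|\Tr G^k|^2 .
\end{equation}

For $\GG=U(N)$, $R_N$ tends to $(1-S^2)\,dx$ (see \cite{Mehta}). This is the law conjectured by Montgomery \cite{Mon} for the zeros of $\zeta$. Katz and Sarnak \cite{KS} proved the same for the other classical groups, and deduced it for families of $L$-functions over finite fields with classical monodromy. Bourgade, Nikeghbali and Rouault \cite{BNR} studied $\det(\Id-G)$ on a general subgroup. They split it into independent factors when the group contains enough reflections.

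We keep the subgroup arbitrary and ask the inverse question: what do the statistics of the zeros of $\det(\Id-zG)$ say about the group?

Call $U$ a \emph{classical matrix of size $n$} if it is Haar distributed on $SU(n)$, on $USp(n)$ ($n$ even) or on one of the two components of $O(n)$, or if $U=\overline WW$ with $W$ Haar distributed on $SU(n)$.

\begin{thm}\label{main}
For any sequence of closed subgroups $\GG_N\subset U(N)$, each of the following properties implies the next one.
\begin{enumerate}
\item[(A)] $R_N$ converges vaguely to $(1-S(x)^2)\,dx$.
\item[(B)] For large $N$ there are pairwise non-isomorphic $\DD$-submodules $V_1,\dots,V_r$ of $\CC^N$, of dimension $n\to\infty$, which $\GG$ permutes transitively, and on each of which the image of $\DD$ is $SU(n)$, $SO(n)$ or $USp(n)$. The length $\ell$ of the longest cycle of $G$ on these subspaces satisfies $\ell n/N\to1$ in probability.
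\item[(C)] Outside an event of probability $o(1)$, the law of the polynomial $\det(\Id-zG)$ is a mixture of laws of polynomials
\[
P(z)\,\det(\Id-az^\ell U).
\]
Here $P$, $a$ and $\ell$ are deterministic, $|a|=1$, $U$ is a classical matrix of size $n\to\infty$, and $\ell n=N-o(N)$ uniformly.
\item[(D)] If $\theta$ is uniform on $(0,1)$ and independent of $G$, the point process $\sum_{j,a}\delta_{N(\theta_j-\theta+a)}$ converges in law to the determinantal process with kernel $S(x-y)$.
\end{enumerate}
\end{thm}

So, for compact groups, the pair correlation determines all the local statistics. Recall that an irreducible group is \emph{primitive} if it permutes the summands of no nontrivial decomposition of $\CC^N$.

\begin{cor}\label{cor:prim}
Suppose that the $\GG_N$ are irreducible, and that they are primitive or have a bounded number of components. Then {\rm(A)} holds if and only if, for all large $N$, $\DD$ is conjugate to $SU(N)$, $SO(N)$ or $USp(N)$.
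\end{cor}

These results come from a statement about general limits.

\begin{thm}\label{dicho}
Suppose that $R_N$ converges vaguely to $(1-Y(x))\,dx$, where $|Y(x)|\le C/(1+|x|)$. Put $\MM Y(s)=\int_0^\infty Y(x)x^{-s}dx$ for $\Re s=1/2$.
\begin{enumerate}
\item If $\liminf\rk/N=0$, then $\MM Y$ vanishes at every zero of the Riemann zeta function on the critical line.
\item If $\liminf\rk/N>0$, and $Y$ is continuous with $Y(0)=1$, then $Y=S^2$ and {\rm(B)} holds.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor:goe}
No sequence of finite groups satisfies {\rm(A)}. For no sequence of compact groups does $R_N$ converge to the pair correlation of the GOE or of the GSE.
\end{cor}

\subsection{Examples: wreath products, permutations.}
The cycles in (B) cannot be dispensed with. Take $\GG=U(n)\wr\ZZ/\ell\ZZ$, with $\ell$ prime, $N=\ell n$ and $n,\ell\to\infty$. With probability $1-1/\ell$, the element $G$ permutes the blocks cyclically, and then $\det(\Id-zG)\law\det(\Id-z^\ell U)$ with $U$ Haar on $U(n)$. On the remaining component the pair correlation has density at most $1$. Hence this irreducible group satisfies (A).

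On the same event, $\det(\Id-G)$ is a product of only $n$ independent factors \cite{BHNY,BNR}. Its logarithm therefore obeys the central limit theorem of Keating and Snaith \cite{KeS} with $\log n$ in place of $\log N$, and $n$ may grow arbitrarily slowly.

The second example of \cite{BNR}, the group of permutation matrices with phases, has $\rk=0$; its spectrum is studied in \cite{Evans,NN}. Two indices lie in different cycles with probability tending to $1/2$, and the cycle containing a given index has uniform length. This gives, for $x>0$,
\[
1-Y(x)=\frac12+\frac1{x^2}\sum_{1\le a\le x}a,\qquad\text{whence}\qquad \MM Y(s)=-\frac{\zeta(s)}{s+1},
\]
in agreement with Theorem \ref{dicho}.

\begin{rem}
The closest earlier results that we know of recognize the classical groups from low moments of $\Tr G$. These are Larsen's alternative \cite{Katz} and the eighth moment theorem of Guralnick and Tiep \cite{GT}, which rests on the classification of finite simple groups. Property (A) is blind to such moments, since it only involves powers $G^k$ with $k$ of order $N$. Our proof does not use that classification. Characteristic polynomials on the exceptional groups are studied in \cite{KLR}.

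The hypothesis in (A) concerns mean values. We do not prove that (D) implies (B). Nor does (B) imply (A) in general, because a trivial summand of dimension $N^{2/3}$ destroys (A).
\end{rem}

\section{An inequality for roots of unity}

\subsection{Statement.}
The eigenvalues of a Haar element of a finite group are roots of unity, and their law is Galois invariant. This alone does not prevent level repulsion, as the Farey fractions show \cite{BZ}. The obstruction that we need comes from the following bound.

For $s\in\CC$ and $z\in\QQ/\ZZ$ of order $d$, put
\[
\kappa_s(z)=d^{s-1}\prod_{p\mid d}c_p,\qquad c_p=\frac{1-p^{-s}}{1-p^{-1}} .
\]

\begin{thm}\label{roots}
There is an absolute constant $C$ such that, for $\Re s=1/2$ and every finitely supported $f:\QQ/\ZZ\to\CC$,
\[
\Big|\sum_{x,y}f(x)f(y)\kappa_s(x-y)\Big|\le C\,\|f\|_1\|f\|_2 .
\]
\end{thm}

The indicator of a finite subgroup shows that the order of magnitude is right. It is essential for us that no unbounded Euler product be lost. For this we borrow an idea from Koukoulopoulos and Maynard \cite{KM} and from Green and Walker \cite{GW}: at each prime, either the prime can be removed at no cost, or $f$ has a rigid structure there.

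In this section $\Re s=1/2$, all constants are absolute, and all functions to which forms are applied have finite support. Define $q_0,q_1$ by $1/q_0=0.76$ and $1/q_1=0.74$. The letter $q$ stands for either of them, and $q'$ for its conjugate exponent. Put
\[
\NN(f)=(\|f\|_{q_0}\|f\|_{q_1})^{1/2},
\]
so that $\NN(f)^2\le\|f\|_1\|f\|_2$ by H\"older's inequality. We identify a kernel with its bilinear form. For such a form $B$, let $\|B\|$ be the best constant in $|B(f,g)|\le\|B\|\,\NN(f)\NN(g)$.

\subsection{One prime.}
We have $\QQ/\ZZ=\bigoplus_pX_p$ with $X_p=\ZZ[1/p]/\ZZ$. The kernel $\kappa_s(x-y)$ is the tensor product of its restrictions $K_p$ to the groups $X_p$.

A \emph{ball} is a coset $b$ of the subgroup of $X_p$ of order $p^k$, for some $k\ge0$. With $\omega=p^{s-1}$, of modulus $p^{-1/2}$, we have
\[
K_p(x,y)=\sum_b\lambda_b\,\omega^{k}\,\one_b(x)\one_b(y),
\]
where $\lambda_b=1-c_p\omega$ if $k=0$ and $\lambda_b=c_p(1-\omega)$ otherwise.

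Let $Z$ be a countable set. For $f$ on $X_p\times Z$, put $f_b=\sum_{x\in b}f(x,\cdot)$ and $\Pi_bf=|b|^{-1}\one_b\otimes f_b$. Then $\|\Pi_bf\|_q=|b|^{-1/q'}\|f_b\|_q\le\|f\|_q$. So for every form $B$ on $Z$,
\begin{equation}\label{crude}
|(K_p\otimes B)(f,g)|\le(1+Cp^{-1/2})\,\|B\|\sum_b\NN(\Pi_bf)\,\NN(\Pi_bg).
\end{equation}

\begin{lem}\label{balls}
Let $\|f\|_q=1$.
\begin{enumerate}
\item $\sum_b\|\Pi_bf\|_q^{3/2}\le C$.
\item $\sum_b\|\Pi_bf\|_q^2\le\sup_b\|\Pi_bf\|_q^{2-q}+o(1)$ as $p\to\infty$, uniformly in $f$ and $Z$.
\item If $\|\Pi_bf\|_q=1-\delta$ for some ball $b$, then $\|\one_{b^c}f\|_q\le C\delta^{1/q}$ and
\[
\sum_{b'}\|\Pi_{b'}(f-\Pi_bf)\|_q^2\le C\delta\,(\delta^{2/5}+p^{-2/5}).
\]
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $f^*(x,z)=\sup_{b\ni x}|f_b(z)|/|b|$. By Doob's inequality, $\|f^*\|_q\le C$. For $u>0$, let $\nu_b(u)$ be $|b|$ times the number of $z$ with $|f_b(z)|>u|b|$. Define $m_b(u)$ in the same way, but counting only those $z$ for which $b$ is a maximal ball with this property. Then
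\[
\sum_bm_b(u)=\#\{f^*>u\},\qquad \nu_b(u)\le\sum_{j\ge0}p^{-j}m_{b^{(j)}}(u),
\]
where $b^{(j)}$ is the ball of size $p^j|b|$ containing $b$. With $r=3/(2q)>1$, it follows that
\[
\|\nu(u)\|_r\le\sum_{j\ge0}p^{-j+j/r}\|m(u)\|_r\le C\,\#\{f^*>u\}.
\]
Since $\|\Pi_bf\|_q^q=\int_0^\infty qu^{q-1}\nu_b(u)\,du$, Minkowski's inequality gives (1).

(2) Fix $\varepsilon>0$. By (1), the balls with $\|\Pi_bf\|_q<\varepsilon$ contribute at most $C\varepsilon^{1/2}$, and there are $J\le C\varepsilon^{-3/2}$ other balls. From each of these, remove those among them that it strictly contains. We obtain disjoint sets $b^\circ$ with $|b\setminus b^\circ|\le J|b|/p$. By H\"older's inequality,
\[
\|\Pi_bf\|_q\le\|\one_{b^\circ}f\|_q+(J/p)^{1/q'}.
\]
So the sum of $\|\Pi_bf\|_q^q$ over these $J$ balls is at most $1+o(1)$. Let $p\to\infty$, then $\varepsilon\to0$.

(3) Put $h=\Pi_bf$ and $e=f-h$. We sum over $X_p\times Z$ the convexity inequality
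\[
|h+e|^q-|h|^q-q|h|^{q-2}\Re(\bar he)\ge C^{-1}|e|^2(|h|+|e|)^{q-2}.
\]
The linear term sums to zero, because on each set $b\times\{z\}$ the function $h$ is constant and $e$ has mean zero, while $h=0$ elsewhere. Write $e=e'+e''$, where $e'$ is the restriction of $e$ to $\{|e|>|h|\}$. We get
\[
\|e'\|_q^q\le C\delta,\qquad\sum|e''|^2|h|^{q-2}\le C\delta.
\]
As $\one_{b^c}f=\one_{b^c}e'$, the first claim follows.

If $b'$ contains $b$ or is disjoint from it, then $\Pi_{b'}e=\Pi_{b'}(\one_{b^c}e')$. If $b'\subset b$ and $|b'|=p^{-j}|b|$ with $j\ge1$, H\"older's inequality gives
\[
\|\Pi_{b'}e''\|_q^2\le\|\one_{b'}e''\|_q^2\le p^{-j(2/q-1)}\sum_{b'\times Z}|e''|^2|h|^{q-2}.
\]
We sum over $b'$, and apply (1) to $e'$ and to $\one_{b^c}e'$. This gives the bound $C(\delta^{2/q}+\delta p^{1-2/q})$, and $2/q-1>2/5$.
\end{proof}

Fix a square root of $\omega$. For a ball $b$ of size $p^k$, let $\phi_b=\omega^{k/2}$ on $b$. For $x\notin b$, let $\phi_b(x)=c_p\,\omega^{k/2+i}$, where $p^{k+i}$ is the size of the smallest ball containing both $x$ and $b$. Put $\Phi_b(x,y)=\phi_b(x)\phi_b(y)$. The sum of $\kappa_s$ over the subgroup of order $p^k$ is
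\[
1+(1-p^{-s})\sum_{j=1}^kp^{js}=p^k\omega^k.
\]
Hence
\begin{equation}\label{kill}
\sum_{y\in b}(K_p-\Phi_b)(x,y)=0\qquad\text{for all }x\in X_p .
\end{equation}

\begin{prop}\label{local}
There is $p_0$ with the following property. For $p>p_0$ and $f,g$ on $X_p\times Z$, one of these two statements holds.
\begin{enumerate}
\item[(I)] For every form $B$ on $Z$, $|(K_p\otimes B)(f,g)|\le\|B\|\,\NN(f)\NN(g)$.
\item[(II)] There is a ball $b$ such that, for every form $B$ on $Z$,
\[
|((K_p-\Phi_b)\otimes B)(f,g)|\le p^{-6/5}\|B\|\,\NN(f)\NN(g).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that (I) fails, and normalize $\NN(f)=\NN(g)=1$. Let $\alpha^1,\dots,\alpha^4$ be the four sequences $\|\Pi_bf\|_q/\|f\|_q$ and $\|\Pi_bg\|_q/\|g\|_q$, indexed by the balls. By \eqref{crude},
\[
\sum_b(\alpha^1_b\alpha^2_b\alpha^3_b\alpha^4_b)^{1/2}\ge1-o(1).
\]
By H\"older's inequality and Lemma \ref{balls}(2), each $\alpha^i$ has $\ell^2$ norm $1+o(1)$ and supremum $1-o(1)$. So it is within $o(1)$, in $\ell^2$, of the indicator of a single ball. The displayed bound forces the four balls to be equal. Call this ball $b$, and put $\delta_i=1-\alpha^i_b$ and $\delta=\max_i\delta_i=o(1)$.

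Write $\phi_bf=\sum_x\phi_b(x)f(x,\cdot)$. From the definition of $\phi_b$ and H\"older's inequality,
\begin{align*}
\|\phi_b(\one_bf)\|_q&=|b|^{1/q'-1/4}\,\|\Pi_bf\|_q,\\
\|\phi_b(\one_{b^c}f)\|_q&\le C\,|b|^{1/q'-1/4}\,p^{1/q'-1/2}\,\|\one_{b^c}f\|_q .
\end{align*}
The powers of $|b|$ cancel in $\NN$, since $1/q'=1/4\pm0.01$. We now use Lemma \ref{balls}(3). By Young's inequality,
\[
Cp^{1/q'-1/2}\delta_i^{1/q}\le\delta_i/2+C'p^{1-q'/2}\le\delta_i/2+C'p^{-9/10}.
\]
So for $\|B\|\le1$,
\[
|(\Phi_b\otimes B)(f,g)|=|B(\phi_bf,\phi_bg)|\le1-\delta/4+Cp^{-9/10}.
\]

By \eqref{kill}, the form $(K_p-\Phi_b)\otimes B$ takes the same value at $(f,g)$ as at $(f-\Pi_bf,\,g-\Pi_bg)$. We bound its $K_p$ part there by \eqref{crude} and Lemma \ref{balls}(3). Its $\Phi_b$ part is $B(\phi_b(\one_{b^c}f),\phi_b(\one_{b^c}g))=O(\delta^{3/2})$. Thus
\begin{equation}\label{err}
|((K_p-\Phi_b)\otimes B)(f,g)|\le C\delta\,(\delta^{2/5}+p^{-2/5}).
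\end{equation}
For large $p$, the last two bounds give $|(K_p\otimes B)(f,g)|\le1-\delta/8+Cp^{-9/10}$. Since (I) fails, we must have $\delta\le Cp^{-9/10}$. Then the right side of \eqref{err} is $O(p^{-1.26})$, which proves (II).
\end{proof}

\subsection{All primes.}
We first bound the forms of rank one.

\begin{lem}\label{rankone}
There is an absolute constant $C_0$ such that $\|\bigotimes_{p\in\mathcal P}\Phi_{b_p}\|\le C_0$ for every finite set of primes $\mathcal P$ and all balls $b_p\subset X_p$.
\end{lem}

\begin{proof}
Let $\phi=\bigotimes\phi_{b_p}$ and $Q=\prod|b_p|$. Give a point the height $h=\prod p^{i_p}$, where $i_p$ is as in the definition of $\phi_{b_p}$, with $i_p=0$ on $b_p$. There are at most $Qh$ points of height $h$, and at these points $|\phi|=Q^{-1/4}h^{-1/2}w(h)$, with $w(h)=\prod_{p\mid h}|c_p|$.

Since $|c_p|^{q'}\le1+Cp^{-1/2}$, expanding the product gives $\sum_{h\le D}w(h)^{q'}\le CD$. As $q_1'<4<q_0'$, partial summation yields, for all $D>0$,
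\[
\|\phi\,\one_{h\le D}\|_{q_1'}\le C(QD^2)^{0.01},\qquad\|\phi\,\one_{h>D}\|_{q_0'}\le C(QD^2)^{-0.01}.
\]
Apply H\"older's inequality to each part and optimize in $D$. We obtain $|\sum\phi f|\le C\NN(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{roots}]
Increase $p_0$ so that $\sum_{p>p_0}p^{-6/5}\le1/2$. Let $\mathcal P$ be a finite set of primes larger than $p_0$. Call a form \emph{mixed} if it is a tensor product over $p\in\mathcal P$ whose factor at $p$ is either $K_p$ or some $\Phi_b$. We show by induction on $|\mathcal P|$ that mixed forms have norm at most $2C_0$.

Fix a mixed form, and $f,g$ with $\NN(f)=\NN(g)=1$. If (I) holds at some prime where the factor is $K_p$, the induction hypothesis gives the bound. Otherwise (II) holds at all these primes, and we replace the factors $K_p$ by the corresponding $\Phi_{b_p}$, one at a time. The step at $p$ changes the value by $((K_p-\Phi_{b_p})\otimes B)(f,g)$, where $B$ is a mixed form on $\mathcal P\setminus\{p\}$. So it costs at most $2C_0p^{-6/5}$. The final form is bounded by Lemma \ref{rankone}, and the total is at most $2C_0$.

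Finally, by \eqref{crude} and Lemma \ref{balls}(1), each prime $p\le p_0$ multiplies the norm by at most $C$.
\end{proof}

\section{Groups of small rank}

\subsection{Weyl's formula on a connected component.}
Fix a maximal torus $T$ of $\GG^0$ and a system of positive roots. Let $\mathfrak n$ be the sum of the positive root spaces and $\rho$ the half sum of the positive roots.

The elements of $\GG$ that preserve $T$ and $\mathfrak n$ form a finite extension of $T$ which meets every component of $\GG$. Such an extension has a finite subgroup $F$ meeting all its components \cite{BS}. So we may take $G=\gamma g$, with $\gamma$ uniform on $F$ and $g$ independent and Haar on $\GG^0$.

For $\gamma\in F$, let $T_\gamma$ be the identity component of the centralizer of $\gamma$ in $T$, and put
\[
\Delta(t)=\det\big(\Id-\Ad(\gamma t)|_{\mathfrak n}\big),\qquad t\in T_\gamma.
\]
The map $(g,t)\mapsto g\gamma tg^{-1}$ from $\GG^0/T_\gamma\times T_\gamma$ to $\gamma\GG^0$ has Jacobian a nonzero constant times $|\Delta(t)|^2$. The degree formula then gives Weyl's formula for this component (see \cite{Wendt}): \emph{given $\gamma$, the spectrum of $G$ has the law of that of $\gamma t$, where $t\in T_\gamma$ has density proportional to $|\Delta(t)|^2$.}

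Let $\mu$ be a character of $T_\gamma$. On the corresponding weight space, the eigenvalues of $\gamma t$ are the numbers $\mu(t)e^{2\ii\pi x}$, $x\in\QQ/\ZZ$, with multiplicities $f_{\gamma,\mu}(x)$ that do not depend on $t$.

The degree bound in the next lemma is a form of the observation of Rains \cite{Rains} that high powers no longer feel the Weyl density.

\begin{lem}\label{density}
Let $\mu$ be a nontrivial character of $T_\gamma$.
\begin{enumerate}
\item The density of $\mu(t)$ with respect to the uniform law on the circle is a trigonometric polynomial of degree at most $24\,\rk$, bounded by $2$.
\item Split the simple factors of $\DD$ into two $\gamma$-stable families, and let $\xi_1,\xi_2$ be the sums of their positive coroots. If $\langle\mu,\xi_1\rangle\ne0$ and $\langle\mu,\xi_2\rangle\ne0$, this density is at least $1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
By Kostant's theorem \cite{Kostant}, the weights of $T$ in the homology of $\mathfrak n$ are the $\rho-w\rho$, for $w$ in the Weyl group, each with multiplicity one. Now $\Delta(t)$ is the alternating trace of $\gamma t$ on this homology. Therefore
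\[
\Delta(t)=\sum_{v\in\Sigma}\epsilon_v\,v(t),\qquad|\epsilon_v|=1,
\]
where $\Sigma$ is the set of those weights that $\gamma$ fixes. Restriction to $T_\gamma$ is injective on $\gamma$-fixed vectors, and $\Sigma$ lies on a sphere. So every line meets $\Sigma$ in at most two points.

Writing characters additively, the density of $\mu(t)$ at $z$ is
\[
\frac1{|\Sigma|}\sum_{v\ \mathrm{mod}\ \ZZ\mu}\ \Big|\sum_{k:\,v+k\mu\in\Sigma}\epsilon_{v+k\mu}\,z^k\Big|^2 .
\]
Each inner sum has at most two terms. Call $v\in\Sigma$ \emph{paired} if $v+k\mu\in\Sigma$ for some integer $k\ne0$. The density is then at most $2$, and at least the proportion of unpaired points.

(1) Let $k\mu=v'-v\ne0$. Some simple coroot pairs nontrivially with $v'-v$. The sum $\xi$ of its $\gamma$-orbit $O$ is a cocharacter of $T_\gamma$, and $\langle\mu,\xi\rangle$ is a nonzero integer. Hence $|k|\le|\langle v'-v,\xi\rangle|\le2|O|h$, where $h$ is the Coxeter number of the simple factors that $O$ meets. The orbit has at most three elements in each factor, and $h$ is at most four times the rank of one factor. So $|k|\le24\,\rk$.

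(2) We have $\Sigma=\Sigma_1\times\Sigma_2$, and each $\Sigma_a$ lies on a sphere. If some point is paired, then $\mu=(\mu_1,\mu_2)$ lies in the span of the roots, and $\mu_1,\mu_2\ne0$. Let $(v_1,v_2)$ be paired through $k$. Then $v_1$ determines $k$. The point $(v_1,v_2+k\mu_2)$ belongs to $\Sigma$ and is unpaired, because $v_2+2k\mu_2\notin\Sigma_2$. This defines an injection of the paired points into the unpaired ones.
\end{proof}

\subsection{Proof of Theorem \ref{dicho}(1).}
Pass to a subsequence along which $\rk=o(N)$. Write $R_N+\delta_0=A_N+B_N$, where $A_N$ counts the pairs of eigenvalues in the same weight space of $T_\gamma$, and $B_N$ counts the others.

By Lemma \ref{density}(1) and Bernstein's inequality, $B_N$ has a density bounded by $2$, with derivative $O(\rk/N)$. Along a further subsequence, this density tends locally uniformly to a constant.

The measure $A_N$ gives mass $a(z)$ to each point $N\tilde z$, where $\tilde z\in\QQ$ lifts $z\in\QQ/\ZZ$ and
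\[
a(z)=\frac1N\,\E\sum_\mu\sum_{x-y=z}f_{\gamma,\mu}(x)f_{\gamma,\mu}(y).
\]
For $k$ prime to $|F|$, the map $\gamma\mapsto\gamma^k$ is a bijection of $F$ which does not change $T_\gamma$. Hence $a(z)$ depends only on the order of $z$.

Let $h$ be smooth with compact support in $(0,\infty)$, and let $\tilde h(s)=\int h(x)x^{s-1}dx$. For $z$ of order $d$, Mellin inversion gives
\[
\frac1{\varphi(d)}\sum_{\substack{j\ge1\\(j,d)=1}}h\Big(\frac{Nj}d\Big)=\frac1{2\ii\pi}\int_{\Re s=2}\tilde h(s)\,N^{-s}\zeta(s)\,\kappa_s(z)\,ds ,
\]
as in M\"untz's formula \cite[\S2.11]{Tit}. We move the contour to $\Re s=1/2$ and sum against $a(z)$. Since $\kappa_1=1$,
\[
\int h\,dA_N=\beta_N\int h+\frac1{2\ii\pi}\int_{\Re s=1/2}\tilde h(s)\,\zeta(s)\,W_N(s)\,ds ,
\]
where
\[
\beta_N=\frac1{N^2}\,\E\sum_\mu\|f_{\gamma,\mu}\|_1^2\le1,\qquad W_N(s)=N^{-s}\sum_za(z)\kappa_s(z).
\]
By Theorem \ref{roots} and the Cauchy--Schwarz inequality,
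\[
|W_N(s)|\le CN^{-3/2}\,\E\sum_\mu\|f_{\gamma,\mu}\|_1\|f_{\gamma,\mu}\|_2\le C\sqrt{\beta_N\,a(0)} .
\]
This is bounded, because $a(0)=1+R_N(\{0\})$. Passing to the limit along a last subsequence, we find a constant $\beta$ such that, for every $h$,
\begin{equation}\label{zeta}
\Big|\int h\,(\beta-Y)\Big|\le C\int_\RR\big|\tilde h(\tfrac12+\ii y)\,\zeta(\tfrac12+\ii y)\big|\,dy .
\end{equation}

Replacing $h$ by $\lambda^{-1/2}h(\cdot/\lambda)$ does not change the right side. Letting $\lambda\to\infty$ shows that $\beta=0$.

Now let $\Re s_0=1/2$, and take $h(x)=x^{-s_0}\psi(L^{-1}\log x)$, where $\psi$ is smooth and compactly supported, with $\psi(0)=1$. As $L\to\infty$, the left side of \eqref{zeta} tends to $|\MM Y(s_0)|$. The right side tends to a constant times $|\zeta(s_0)|$. So $\MM Y(s_0)=0$ whenever $\zeta(s_0)=0$. \qed

\section{Groups of large rank}

\subsection{Classical matrices.}
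We first identify the spectrum of $\overline WW$. Apply Weyl's formula to $SU(n)$ extended by $\gamma:W\mapsto J\overline WJ$, where $J$ is the antidiagonal permutation matrix. Apart from an eigenvalue $1$ when $n$ is odd, the eigenvalues of $(\gamma t)^2$ come in pairs $z_i^{\pm1}$, with density proportional to
\[
\prod_{i<j}|1-z_iz_j|^2|1-z_i\bar z_j|^2\ \prod_iw(z_i).
\]
Here $w(z)=|1+z|^2$ for $n$ even and $w(z)=|1-z^2|^2$ for $n$ odd. So the spectrum of $\overline WW$, with $-1$ added, has the law of that of a Haar matrix of determinant $-1$ in $O(n+1)$.

The following standard facts therefore hold for every classical matrix $U$ of size $n$. They come from the determinantal formulas of \cite[Chapter 5]{KS}, and for $SU(n)$ by comparison with $U(n)$. Seen from a uniform angle and dilated by $n$, the spectrum tends to the sine process. Moreover, uniformly in $j\ne0$,
\begin{equation}\label{traces}
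\E|\Tr U^j|^2=\min(|j|,n)+O(1).
\end{equation}
If $U$ is Haar on $SU(n)$, invariance under the centre gives $\E\Tr U^j=\E(\Tr U^j)^2=0$ unless $n$ divides $2j$. In the other cases, $\E\Tr U^j=O(1)$.

\subsection{Cycles of simple factors.}
Each $\gamma\in\GG$ permutes the simple factors of $\DD$ by conjugation. Let $\rk_\gamma$ be the largest total rank of a cycle of this permutation. It depends only on the component of $\gamma$.

\begin{lem}\label{onecycle}
For $\eta>0$,
\[
R_N([-\eta,\eta])\ge\frac{\eta\,\rk}{16N^2}\,\E(\rk-\rk_G).
\]
\end{lem}

\begin{proof}
Fix $\gamma\in F$. By assigning its cycles to two families at random, we find a splitting with ranks $r_1,r_2$ such that $r_1r_2\ge\rk(\rk-\rk_\gamma)/4$.

The representation $\CC^N$ is faithful. So at least $r_a$ of its $T$-weights, counted with multiplicity, are nonzero on some coroot of the family $a$. Let $\lambda$ be such a weight, with $\langle\lambda,\alpha^\vee\rangle\ne0$, and let $w$ be uniform in the Weyl group of that family. Then
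\[
\langle w\lambda-ws_\alpha\lambda,\xi_a\rangle=\langle\lambda,\alpha^\vee\rangle\,\langle w\alpha,\xi_a\rangle\ne0.
\]
Hence $\langle w\lambda,\xi_a\rangle$ takes any given value with probability at most $1/2$.

Take such a weight $\lambda$ for the first family and $\lambda'$ for the second, and move each of them independently by the Weyl group of its family. With probability at least $1/4$, the difference is nonzero on both $\xi_1$ and $\xi_2$. As $\xi_1,\xi_2$ are cocharacters of $T_\gamma$, Lemma \ref{density}(2) applies to at least $r_1r_2/4$ pairs of eigenvalues. Each of them contributes at least $\eta/N^2$.
\end{proof}

\begin{lem}\label{factor}
Let $c>0$ and $\gamma\in\GG$. Let $L_1,\dots,L_m$ be a cycle of simple factors for $\gamma$, each of rank $\nu$, with $m\nu\ge cN$. Let $h$ be Haar on their product $H$, and let $E_\emptyset$ be the space of $H$-fixed vectors.
\begin{enumerate}
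\item We have $\dim E_\emptyset^\perp\ge cN$. There is an integer $j_0=j_0(c)\ge1$ such that the spectrum of $\gamma h$ on $E_\emptyset^\perp$ is invariant under multiplication by $e^{2\ii\pi j_0/m}$.
\item If $\nu\ge\nu_0(c)$, then $E_\emptyset^\perp$ is a sum of standard representations $\CC^n$ of the factors $L_i$, which are classical, and of their duals. Moreover
\begin{equation}\label{eq:factor}
\det(\Id-z\gamma h)\law P(z)\,\det(\Id-z^\ell A\otimes U)\,\det(\Id-z^\ell A'\otimes\overline U).
\end{equation}
Here $U$ is a classical matrix of size $n$, and $P(z)=\det(\Id-z\gamma|_{E_\emptyset})$. The integer $\ell\in\{m,2m\}$ is the length of the cycles of $\gamma$ on the nontrivial isotypic components of $H$. The matrices $A,A'$ are deterministic and unitary, of sizes $e\ge1$ and $e'\ge0$, with $e+e'\le1/c$. Finally $e'=0$ unless $U$ is Haar on $SU(n)$.
\end{enumerate}
\end{lem}

\begin{proof}
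(1) The dimension bound holds because $H$ acts faithfully on $E_\emptyset^\perp$. For $I\subset\ZZ/m\ZZ$, let $E_I$ be the sum of the irreducible $H$-submodules on which exactly the factors $L_i$, $i\in I$, act nontrivially. Then $\gamma h$ maps $E_I$ to $E_{I+1}$.

Suppose that $E_I\ne0$ and $|I|=j\ge1$. Then $\dim E_I\ge(\nu+1)^j$. The set $I$ has $m/j'$ translates, for some divisor $j'$ of $j$. Therefore
\begin{equation}\label{dims}
(\nu+1)^j/j\le N/m\le\nu/c,
\end{equation}
which bounds $j$ in terms of $c$. The spectrum of $\gamma h$ on the sum of the translates of $E_I$ is invariant under multiplication by $e^{2\ii\pi j'/m}$. This gives (1).

(2) For large $\nu$, \eqref{dims} forces $j=1$, and $\dim E_{\{1\}}\le\nu/c$. The factor $L_1$ is then of classical type. By Weyl's dimension formula, its nontrivial irreducible representations other than the standard one and its dual have dimension at least of order $\nu^2$. This proves the first assertion and the bound on $e+e'$.

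On $E_{\{1\}}$, $(\gamma h)^m$ acts as $\gamma^mh'$, where $h'$ is Haar on $L_1$. Suppose first that $\gamma^m$ preserves the isotypic component $\CC^n\otimes\CC^e$. It then acts there as $\beta\otimes A$, where $\beta$ normalizes $L_1$. After moving a scalar into $A$, we may take $\beta$ in $SU(n)$, $O(n)$ or $USp(n)$. So $U=\beta h'$ is classical. On the dual component, if there is one, we find $\overline U\otimes A'$. This is \eqref{eq:factor} with $\ell=m$.

Otherwise $L_1\simeq SU(n)$, and $\gamma^m$ exchanges the two isotypic components. We absorb an element of $L_1$ into $h'$, so that $\gamma^m$ induces complex conjugation on $L_1$. Then $(\gamma^mh')^2=\gamma^{2m}\,\overline{h'}h'$, and $\gamma^{2m}$ commutes with $L_1$. This is \eqref{eq:factor} with $\ell=2m$, $U=\overline{h'}h'$ and $e'=0$.
\end{proof}

\subsection{Proof of Theorem \ref{dicho}(2).}
Let $c\in(0,1)$ be such that $\rk\ge2cN$ for large $N$. The limit measure gives mass $o(\eta)$ to $[-\eta,\eta]$ as $\eta\to0$. So Lemma \ref{onecycle} shows that $\E(\rk-\rk_G)=o(N)$.

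Choose $\varepsilon_N\to0$ such that $\rk_G\ge(1-\varepsilon_N)\rk$ with probability tending to one, and call the elements with this property \emph{good}. The long cycles of good elements all lie in the same $\GG$-orbit of simple factors, since each carries more than half of the rank. So their factors have the same type and the same rank $\nu$, and their lengths are $m=(1+o(1))\,\rk/\nu$.

We realize $G$ as follows. Let $\gamma$ be Haar on $\GG$. If $\gamma$ is good, put $G=\gamma h$ as in Lemma \ref{factor}; otherwise put $G=\gamma$.

\emph{Step 1: $\nu\to\infty$.} Suppose that $\nu$ is bounded along a subsequence. By Lemma \ref{factor}(1), $R_N$ gives mass at least $c-o(1)$ to an interval of length $o(1)$ around the bounded number $j_0N\nu/\rk$. The limit then has an atom, a contradiction. So \eqref{eq:factor} holds for good $\gamma$, with $n\to\infty$ and $cN\le\ell n\le N$.

\emph{Step 2: reduction to $U(n)$.} For good $\gamma$, replace $U$ in \eqref{eq:factor} by a Haar matrix of $U(n)$. Let $R_N^*$ be the mean pair correlation of the model so modified. We claim that, for band-limited $f$,
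\begin{equation}\label{star}
\lim\int f\,dR_N^*=\lim\int f\,dR_N=\int f\,(1-Y).
\end{equation}
Cut the circle into $N$ equal arcs. The Cauchy--Schwarz inequality then bounds the mass of $R_N+\delta_0$ on any unit interval by three times its mass on $[-1,1]$. This gives the second equality.

For the first, put $p_k=\Tr(\gamma^k|_{E_\emptyset})$. If $\ell\nmid k$, then $\Tr G^k=p_k$. If $k=j\ell$, then
\begin{equation}\label{trace}
\Tr G^k=p_k+\ell\,\big(\Tr A^j\,\Tr U^j+\Tr A'^j\,\overline{\Tr U^j}\big).
\end{equation}
In \eqref{poisson} only $|k|\le CN$ occurs, that is $|j|\le Cn$. By \eqref{traces} and the facts stated after it, the sums over $0<|j|\le Cn$ of $|\E\Tr U^j|^2$ and, when $e'>0$, of $|\E(\Tr U^j)^2|$ are $O(n)$. So, given $\gamma$, the modification changes the right side of \eqref{poisson} by at most
\[
\frac C{N^2}\Big(\ell^2n+\ell\sqrt n\,\Big(\sum_{|k|\le CN}|p_k|^2\Big)^{1/2}\Big).
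\]
The inner sum has mean $O(N^2)$. To see this, apply Poisson summation with a nonnegative function whose Fourier transform is nonnegative and at least $1$ on $[-C,C]$, and note that the pairs of eigenvalues on $E_\emptyset$ are counted in $R_N+\delta_0$. The mean change is therefore $O(n^{-1/2})$, and \eqref{star} follows.

Take $f(\cdot/\eta)$ in \eqref{star}, with $f\ge\one_{[-1,1]}$ band-limited. We obtain
\begin{equation}\label{repulsion}
\limsup_NR_N^*([-\eta,\eta])=o(\eta)\qquad(\eta\to0).
\end{equation}

\emph{Step 3: a single classical factor.} We bound from below the contribution of a good $\gamma$ to $R_N^*([-\eta,\eta])$, in three ways.

First, multiplying $U$ by a uniform phase rotates the eigenvalues on $E_\emptyset^\perp$ and fixes the others. So the pairs with one member of each kind contribute at least $2\eta c\deg P/N$. By \eqref{repulsion}, $\deg P=o(N)$ in probability.

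Second, if $e'\ge1$, this phase rotates the zeros of the last two factors of \eqref{eq:factor} in opposite directions. These pairs contribute at least $2\eta c^2$. So $e'=0$ with probability tending to one.

Third, suppose that $e\ge2$. Let $e^{2\ii\pi u/n}$, with $|u|\le n/2$, be the ratio of two eigenvalues of $A$. The pairs between the two corresponding families of zeros contribute at least $c\,Q_n([u-c\eta,u+c\eta])$, where
\[
Q_n=\delta_0+\Big(1-\frac{\sin^2(\pi x)}{n^2\sin^2(\pi x/n)}\Big)dx
\]
is the pair measure of $U(n)$ on $\RR/n\ZZ$. Let $2\eta\le\eta_0\le1$. If $|u|\le c\eta_0$, the contribution to $[-\eta_0,\eta_0]$ is at least $c$. If not, the contribution to $[-\eta,\eta]$ is at least $\eta_0^2\eta/C$. By \eqref{repulsion},
\[
\limsup_N\Prob(\gamma\text{ good},\ e\ge2)\le o(\eta_0)+\frac{o(\eta)}{\eta_0^2\,\eta}.
\]
Letting $\eta\to0$ and then $\eta_0\to0$ shows that this limit is zero.

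Thus, with probability tending to one, $E_\emptyset^\perp$ has dimension $\ell n=N-o(N)$. It is the sum of $\ell$ irreducible isotypic components of $H$, permuted cyclically by $\gamma$. The other simple factors commute with $H$, so they act trivially on these components, which are therefore isotypic for $\DD$. Let $V_1,\dots,V_r$ be their $\GG$-orbit. This orbit fills more than half of $\CC^N$, so it does not depend on $\gamma$. This proves (B).

\emph{Step 4: $Y=S^2$.} Consider the modified model on the event just described. By \eqref{trace}, we have $\E(|\Tr G^{j\ell}|^2\mid\gamma)\ge\ell^2\min(|j|,n)$ for $j\ne0$. Let $f$ be band-limited with $\hat f\ge0$. Then \eqref{poisson} and \eqref{star} give
\[
f(0)+\int f\,(1-Y)\ge\hat f(0)+\int\hat f(\tau)\min(|\tau|,1)\,d\tau=f(0)+\int f\,(1-S^2).
\]
So the bounded continuous function $S^2-Y$ is positive definite. It vanishes at $0$, hence everywhere. \qed

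\subsection{Recovering Theorem \ref{main} and its corollaries.}
For even $Y\in L^2$ with Fourier transform $b$, and $\Re s=1/2$, we have the classical relation
\begin{equation}\label{mellin}
\MM Y(s)=\chi(s)\int_0^\infty b(\tau)\tau^{s-1}d\tau,\qquad|\chi(s)|=1,
\end{equation}
where $\chi(s)=\zeta(s)/\zeta(1-s)$. We shall also use Hardy's theorem that $\zeta$ has infinitely many zeros on the critical line \cite[Chapter X]{Tit}.

\begin{proof}[Proof of Theorem \ref{main}]
For $Y=S^2$ we have $b(\tau)=(1-|\tau|)^+$, so $\MM Y(s)=\chi(s)/(s(s+1))$ never vanishes. Under (A), Theorem \ref{dicho}(1) therefore excludes $\liminf\rk/N=0$, and Theorem \ref{dicho}(2) gives (B).

Assume (B), and let $\gamma$ have a cycle of length $\ell=(1-o(1))N/n$ on the spaces $V_i$. Exactly one simple factor acts nontrivially on each $V_i$. Two of these spaces share their factor only if they are dual representations of $SU(n)$. We thus get a cycle of simple factors of total rank at least $\ell(n-1)/2\ge N/3$. Lemma \ref{factor}(2) applies to it, with the same $\ell$. Since $(e+e')\ell n\le N$, we have $e=1$ and $e'=0$. This is (C).

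Assume (C). Seen from $\theta$, the zeros of $P$ have mean number $o(1)$ in any bounded window. Up to a dilation by $N/(\ell n)\to1$, the other eigenvalues look like the spectrum of $U$ seen from a uniform angle and dilated by $n$. This gives (D).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prim}]
Assume (A). By irreducibility, the spaces $V_i$ of (B) span $\CC^N$. If $\GG$ is primitive, then $r=1$. If $\GG$ has a bounded number of components, then $G\in\GG^0$, and so $\ell=1$, with probability bounded below. Again $r=1$ for large $N$.

Conversely, if $\DD$ is one of the three groups, then $\GG$ lies in its normalizer. So the law of $G$ is a mixture of laws of scalar multiples of classical matrices of size $N$. Then \eqref{poisson} and \eqref{traces} give (A).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:goe}]
Finite groups do not satisfy (B). For the GOE and the GSE, the function $Y$ is continuous, is $O(1/|x|)$, satisfies $Y(0)=1$, and differs from $S^2$. By Theorem \ref{dicho} and Hardy's theorem, it is enough to show that $\MM Y(1/2+\ii y)\ne0$ for large $|y|$. By \eqref{mellin}, this concerns the Fourier transform of $v\mapsto e^{v/2}b(e^v)$. We take the functions $b$ from \cite{Mehta}.

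For the GOE,
\[
b(\tau)=\begin{cases}1-2\tau+\tau\log(1+2\tau)&\text{if }0\le\tau\le1,\\[2pt]-1+\tau\log\dfrac{2\tau+1}{2\tau-1}&\text{if }\tau\ge1.\end{cases}
\]
This function is of class $C^2$ on $(0,\infty)$, and its third derivative has a single jump, at $\tau=1$. Integration by parts gives $|\MM Y(1/2+\ii y)|\sim c_1y^{-4}$ with $c_1>0$.

For the GSE, $b(\tau)=1-\tau/2+(\tau/4)\log|1-\tau|$ on $[0,2]$, and $b=0$ beyond. So $e^{v/2}b(e^v)$ is the sum of a smooth cutoff of $\frac14\log|v|$ and of an absolutely continuous function with integrable derivative. Hence $|\MM Y(1/2+\ii y)|\sim\pi/(4|y|)$.
\end{proof}

\end{document}
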